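# Reputation-Weighted Sign SGD for Federated Learning: A Hidden Objective and a Two-Attacker Breakdown

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-based methods let federated learning run on one bit per coordinate. A common way to harden them is to weight each vote by the worker's record of agreement with past outcomes. We ask what such a vote optimizes once the weights feed back into training. For the weighted vote of Stochastic-Sign SGD, we show that an honest worker's credit equals, up to controlled errors, the decrease of its own loss plus a term for how often its vote was decisive. With many workers, the method therefore ascends the sum of the *squared* positive loss decreases instead of descending the average loss. We prove a convergence rate for this objective and for its analogue under any Lipschitz weighting rule. On convex losses, an honest minority of size about $\sqrt M$ among $M$ workers can capture the model forever. On every smooth problem with a small enough step size, two omniscient attackers can take permanent control against any number of honest workers. Finally, we give a sound use of the credits. For bounded losses, expelling workers whose credit is too low *or too high* limits the loss increase that attackers can cause to the order of their fraction, which is optimal.

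## 1 Introduction

Federated learning (FL) trains a shared model on data that stay with the workers [2]. The workers have little bandwidth, hold different data, and cannot all be trusted. Stochastic-Sign SGD, introduced by Jin et al. [1], addresses these difficulties together. Each worker sends a random sign vector whose mean is proportional to its gradient, and the server broadcasts the coordinate-wise majority.

To strengthen the majority against attackers, Jin et al. add a reputation mechanism [1, Algorithm 2]. A worker earns credit when its signs agree with the outcome and loses credit when they do not. Its voting weight is the positive part of its credit. The idea is that credit measures reliability, and it is supported by experiments with attackers that always oppose the gradient. No theorem is given. The mechanism is a closed loop: the weights move the model, the model changes the gradients, and the gradients change the weights. In this work we ask:

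> *What does the reputation-weighted vote optimize, and who ends up controlling it?*

Our starting point is that an honest worker's votes come from a gradient field. Its agreement with the updates therefore telescopes into its *gain*, the amount by which its loss has fallen since initialization. The vote gives more weight to workers that have already gained more, and this changes the objective even when nobody attacks.

The same observation determines the Byzantine resilience. Gains are bounded, so the only substantial lasting income of an honest worker comes from casting decisive votes. Two attackers can remove that income by correcting the vote's random errors. They eventually outweigh everyone else, without having pushed a single coordinate in the wrong direction.

## 2 Related Works

**Sign-Based SGD with Majority Vote:** The fault tolerance of signSGD was studied in [3], and random signs were used against data heterogeneity in [4, 1]. For the unweighted vote over stochastic signs, [5] proves the rate $O(\sqrt{d/T}+d/\sqrt M)$ in the $\ell_1$ norm of the gradient, and [6] shows that the vote can have a nonzero error floor. Majority vote has the best robustness coefficient among deterministic binary rules for a single round [7]. These results do not cover weights that depend on the history.

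**Agreement-Based Reputation:** Reweighting voters by their agreement with the outcome is standard in crowdsourcing [8], where the true labels do not depend on the weights. It appears in FL in [1, 9, 10]. The closest analysis is that of Park and Lee [10]. Their error bound assumes that the estimated weights are within constant factors of the ideal log-likelihood weights, so it does not describe the weights that the loop produces. Sendros et al. [11] observe that including a worker in the aggregate inflates its cosine score, an effect analogous to our pivotality term. Building a reputation before abusing it is a well-known attack [12]. What is new here is that two attackers suffice for every $M$.

**Related Techniques:** The telescoping of gradient inner products into a loss difference underlies the attribution method TracIn [13]. Loss-dependent weights are used by design in tilted risk minimization [14]. The link between a voter's correlation with the outcome and its pivotality is classical [15]. Our Lemma 1 adapts the monotonicity argument for $\ell_1$ principal components [16]. Cumulative inner products are used to filter attackers in [17], for convex losses and identically distributed data. For heterogeneous nonconvex problems, the usual Byzantine guarantees bound the gradient norm [18], which does not prevent the loss from rising.

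**Our Contributions.** To our knowledge, this is the first closed-loop analysis of a reputation-weighted sign vote on heterogeneous data. It makes no assumption on the accuracy of the weights.

1. We decompose the credit and identify the objective that the vote optimizes, with a convergence rate (Theorems 1–3). We show that an honest minority can capture the model (Theorem 4).
2. We prove that two attackers take permanent control on every smooth problem when the step size is small (Theorem 5). The statement is false for one attacker.
3. We show that a two-sided credit limit bounds the loss increase caused by arbitrary attackers, with optimal dependence on their fraction (Theorem 6).

## 3 Problem Formulation

There are $M$ normal (honest) workers with losses $f_1,\dots,f_M:\mathbb R^d\to\mathbb R$, and $B$ Byzantine workers. The intended objective is $F=\frac1M\sum_{m=1}^M f_m$. Training starts at $w^0$, and the **gain** of worker $m$ at $w$ is
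$$\delta_m(w)=f_m(w^0)-f_m(w).$$
The following assumptions hold throughout.

**Assumption 1** (Lower bound). $\delta_m(w)\le\Delta$ for all $m$ and $w$, where $\Delta>0$.

**Assumption 2** (Smoothness). Each $\nabla f_m$ is $L$-Lipschitz in the Euclidean norm.

**Assumption 3** (Compressor range). $\|\nabla f_m(w)\|_\infty\le b$ for all $m$ and $w$.

Normal workers use the *sto-sign* compressor of [1] with the fixed parameter $b$. Let $\mathcal F_t$ be the history before round $t$. Given $\mathcal F_t$, the votes $q^t_{m,i}\in\{-1,1\}$ are independent, with means
$$u^t_{m,i}=\nabla f_m(w^t)_i/b .$$
Byzantine workers send arbitrary sign vectors. As in the standard omniscient model [19], they know the losses and see the normal workers' messages before sending their own.

Let $\eta$ be the step size. We write
$$h=\eta b d$$
for the largest change that one round can make to a local loss. We set $\operatorname{sign}(0)=1$ and $x_+=\max(x,0)$. For $x\in\mathbb R^M$, let $\|x\|_{\rm rms}=\|x\|_2/\sqrt M$. Vectors indexed by workers contain the normal workers only.

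---
**Algorithm 1** Stochastic-Sign SGD with weighting rule $\phi:\mathbb R\to[0,\infty)$

**Input:** $\eta$, $w^0$, and credit $r_m^0=1$ for every worker. In round $t=0,1,\dots$:

- **On the server:** receive all $q_m^t$ and broadcast $s^t=\operatorname{sign}\big(\sum_{m=1}^{M+B}\phi(hr_m^t)\,q_m^t\big)$. Set $r_m^{t+1}=r_m^t+\langle q_m^t,s^t\rangle/d$.
- **On each worker:** set $w^{t+1}=w^t-\eta s^t$.
---

The choice $\phi\equiv1$ is Sto-SignSGD, which we call the **plain vote**. The choice $\phi(x)=x_+$ is exactly Algorithm 2 of [1], which we call the **reputation vote**.

## 4 Algorithms and Convergence Analysis

We first determine what the credit measures and then derive the objective. Proofs are in the supplementary material. Constants are not optimized.

### 4.1 The Credit of a Normal Worker

Call the outcomes *coordinate-wise* if each $s_i^t$ is determined by $\mathcal F_t$ and $(q_{m,i}^t)_{m\le M}$. This holds in Algorithm 1 when $B=0$. Put $\nu=1/d$ for coordinate-wise outcomes and $\nu=1$ otherwise. Define the **pivotality** of worker $m$ in round $t$ by
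$$\pi_m^t=\frac1d\sum_{i=1}^d\operatorname{Cov}(q_{m,i}^t,s_i^t\mid\mathcal F_t).$$
When $B=0$, the $i$-th covariance is $1-(u_{m,i}^t)^2$ times the probability that flipping $q^t_{m,i}$ flips $s^t_i$.

**Theorem 1.** *Let the outcomes $s^t\in\{-1,1\}^d$ be produced by any server rule under any attack, with $r^t$ and $w^t$ updated as in Algorithm 1. Every normal worker satisfies*
$$h(r_m^t-1)=\delta_m(w^t)+h\sum_{k<t}\pi_m^k+h\,\xi_m^t+e_m^t. \tag{1}$$
*Here $\|\pi^k\|_2\le1$, $|e_m^t|\le L\eta^2dt/2$, and $\xi_m^t$ is a martingale started at $0$ whose increments have conditional variance at most $\nu$. Consequently, $Z_m=\max_{t\le T}|hr_m^t-\delta_m(w^t)|$ satisfies*
$$\big(\mathbb E\|Z\|_{\rm rms}^2\big)^{1/2}\le\mathcal E_T:=h\Big(1+\frac T{\sqrt M}+2\sqrt{\nu T}\Big)+\frac{L\eta^2dT}2 . \tag{2}$$

**Remark 1.** For fixed $\eta T$, the error $\mathcal E_T$ vanishes as $\eta\to0$ and $M\to\infty$. In this limit the scaled credit $hr_m$ is the worker's gain. In particular, an honest worker loses its vote as soon as the model becomes worse for it than the initial model.

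### 4.2 The Hidden Objective

**Theorem 2.** *Let $B=0$. Suppose that $\phi$ is $\kappa$-Lipschitz and that $\phi\le\bar\phi$ on $(-\infty,\Delta]$. Define*
$$W(w)=\frac1M\sum_{m=1}^M\Phi(\delta_m(w)),\qquad \Phi(x)=\int_0^x\phi(y)\,dy .$$
*Then Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla W(w^t)\|_1\le\bar\phi\Big(\frac\Delta{\eta T}+\frac{L\eta d}2+\frac{2bd}{\sqrt M}\Big)+3\kappa bd\,\mathcal E_T . \tag{3}$$

For the plain vote, $W=F(w^0)-F$ and $\kappa=0$. With $\eta=1/\sqrt{Td}$, bound (3) recovers the rate $O(\sqrt{d/T}+d/\sqrt M)$. For the reputation vote, $W$ is
$$\Psi(w)=\frac1{2M}\sum_{m=1}^M\big(f_m(w^0)-f_m(w)\big)_+^2 . \tag{4}$$
Substituting $\kappa=1$ and $\bar\phi=\Delta$ gives the following rate.

**Corollary 1.** *Let $T\ge M$ and $\eta=\Delta M^{1/4}/(bdT)$. For either value of $\nu$,*
$$\mathcal E_T\le\frac{4\Delta}{M^{1/4}}+\frac{L\Delta^2}{2b^2d\sqrt M}.$$
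*Without attackers, the reputation vote satisfies*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Psi(w^t)\|_1\le\frac{15\,\Delta bd}{M^{1/4}}+\frac{2L\Delta^2}{b\sqrt M}.$$

**Remark 2.** When all gains are nonnegative, $2\Psi$ is the squared mean gain *plus the variance of the gains*. The vote thus rewards inequality among workers, and its target depends on $w^0$.

If all workers have the same loss, maximizing $\Psi$ amounts to minimizing $F$. Under heterogeneity the two problems separate. For example, suppose that $f_m(w)=\frac12\|w-c_m\|_2^2$ on a box containing $w^0$ and all the $c_m$ in its interior. Let $\bar c$ and $\Sigma$ be the mean and covariance of the $c_m$. If all gains at $\bar c$ are positive, then $\nabla F(\bar c)=0$ but $\nabla\Psi(\bar c)=\Sigma(\bar c-w^0)$. This discrepancy does not shrink as $M$ grows.

The point $w^0$ minimizes $\Psi$ and is therefore stationary, so we also need to know that the iterates leave it. Let $N(w)=\|\delta(w)_+\|_{\rm rms}=\sqrt{2\Psi(w)}$. Define the normalized weights and the weighted gradient by
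$$\lambda^t=\frac{r^t_+}{\|r_+^t\|_{\rm rms}},\qquad G^t=\frac1M\sum_{m=1}^M\lambda_m^t\nabla f_m(w^t).$$

**Theorem 3.** *Run the reputation vote with $B=0$, and let $\gamma=\|\nabla F(w^0)\|_1$. Then $\lambda^t$ is always well defined, and the following hold for all $\eta$ and $T$.*

*(a) The weighted gradient decays at the rate of the plain vote:*
$$\frac1T\sum_{t<T}\mathbb E\|G^t\|_1\le\frac\Delta{\eta T}+\frac{L\eta d}2+b\sqrt{\frac dT}+\frac{bd}{\sqrt M}.$$

*(b) The hidden objective is almost monotone: $\mathbb E\max_{k\le t\le T}[N(w^k)-N(w^t)]\le2\mathcal E_T$.*

*(c) For $1\le n\le t\le T$,*
$$\mathbb EN(w^t)\ge\eta n\Big(\gamma-2b\sqrt d-\frac{bd\ln n}{\sqrt M}-\frac{L\eta dn}2\Big)-\mathcal E_T .$$

*(d) If $\|\nabla f_m\|_\infty\le b/2$ everywhere for all $m$, then $\mathbb E\|Z\|_{\rm rms}\ge hT/(4\sqrt M)-\Delta$.*

**Remark 3.** Suppose that $\gamma>2b\sqrt d$, which means that the average magnitude of a coordinate of $\nabla F(w^0)$ exceeds $2b/\sqrt d$. Take $T=M\to\infty$ in Corollary 1, with the other parameters fixed. Part (c) with $n=\lfloor(\gamma-2b\sqrt d)/(L\eta d)\rfloor=o(T)$ gives
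$$\mathbb EN(w^t)\ge\frac{(\gamma-2b\sqrt d)^2}{2Ld}-o(1)\qquad\text{for all }n\le t\le T.$$

Part (d) shows that the term $hT/\sqrt M$ in (2) is necessary. Credits track gains only while $hT\ll\Delta\sqrt M$. This is also the period during which the optimization term $\Delta/(\eta T)$ in (3) exceeds the floor $bd/\sqrt M$.

### 4.3 Capture by an Honest Minority

The change of objective can do permanent damage, even on convex losses. Let $H$ be the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise.

**Theorem 4.** *Let $B=0$, $b=1$ and $w^0=0$. Let $K\ge4$, $1/\eta$ and $n$ be integers with $3M\sqrt\eta\le n<M/2$. Set*
$$f_m(w)=\sum_{i=1}^dH(w_i-K)\quad(m\le n),\qquad f_m(w)=\sum_{i=1}^dH(w_i)\quad(m>n).$$
*With probability at least $1-2d\eta^{-1}e^{-n^2/(8M)}$, the reputation vote satisfies*
$$\|w^t-K\mathbf 1\|_\infty\le1\quad\text{and}\quad F(w^t)\ge\frac M{3n}F(w^0)\qquad\text{for all }t\ge K/\eta .$$
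*The plain vote satisfies $\|w^t\|_\infty\le1$ for all $t$.*

For large $M$, take $\eta=1/M$ and $n=\lceil4\sqrt{M\ln(dM)}\rceil$. With probability at least $1-2/(dM)$, a vanishing fraction of the workers captures the model. The average loss then stays above its initial value by a factor of order $\sqrt{M/\ln(dM)}$.

## 5 Byzantine Resilience

Under the plain vote, $B$ attackers add only $2bdB/M$ to the right side of (3). The reputation vote might seem safe as well. Two attackers earn at most two credits per round, while $M$ equally weighted workers voting at random earn order $\sqrt M$ between them. However, by (1), this income is pivotality, and the attackers can suppress it.

Let $S_i^t=\sum_{m\le M}(r_m^t)_+q_{m,i}^t$ be the tally of the normal workers. Let $v_i^t=\operatorname{sign}\mathbb E[S_i^t\mid\mathcal F_t]$ be the sign of their weighted gradient. During an initial phase, both attackers send
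$$v_i^t\ \ \text{ if }v_i^tS_i^t>-2(t+1),\qquad\qquad -v_i^t\ \ \text{ otherwise}. \tag{5}$$
They enforce the correct sign whenever they can, and join the winning side when they cannot.

**Theorem 5.** *Consider the reputation vote with any $M$, any losses satisfying Assumptions 1–3, $B=2$, and $\eta\le b/(40ML)$. Let*
$$\rho=\big\lceil2\sqrt M(1+\Delta/h)\big\rceil,\qquad T_0=\big\lceil19\sqrt M\rho\big\rceil .$$
*The attackers follow (5) for $t<T_0$. In each later round, both send an arbitrary common $\mathcal F_t$-measurable sign vector. With probability at least $1-320M\eta b/\Delta$, in every round $t\ge T_0$ their weight exceeds that of all normal workers combined, and $s^t$ is the vector they send.*

**Remark 4.** With the step size $\eta=1/\sqrt{Td}$ of [1], we have $T_0=O(M\sqrt T)$ and the failure probability is $O(M/\sqrt T)$. For $T\gg M^2$, two attackers dictate all but a vanishing fraction of the rounds. This is consistent with the experiments of [1], whose attackers always oppose the gradient and so lose credit.

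**Remark 5** (One attacker is not enough). Take $M=2$, $B=1$, $b=1$, $w^0=0$ and $f_1=f_2=\sum_iH(w_i-2)$, with $1/\eta$ an integer. Let $D_t=1+\sum_{k<t}\langle q_1^k,q_2^k\rangle/d$.

While $D_t$ has stayed positive, induction shows that $r_1^t+r_2^t$ is at least $2$ and exceeds the attacker's credit by at least $D_t$. Indeed, the pair wins each coordinate on which it agrees, which increases its lead by at least $1/d$. Each other coordinate reduces the lead by at most $1/d$.

The process $D_t$ grows by one in each of the first $1/\eta$ rounds, and it is a submartingale with increments in $[-1,1]$. By the maximal Azuma–Hoeffding inequality, it stays positive until round $T$ with probability at least $1-e^{-1/(2\eta^2T)}$. Since $T_0=O(1/\eta)$, Theorem 5 fails for a single attacker, whatever its strategy.

## 6 Improved Resilience with a Credit Limit

Theorem 1 suggests a different use of the credits. If the losses lie in $[0,\Delta]$, a normal worker's scaled credit should stay near $[-\Delta,\Delta]$. An unusually high credit is then as suspicious as an unusually low one.

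---
**Algorithm 2** Stochastic-Sign SGD with a credit limit

Run the plain vote among the workers not yet expelled, and update their credits as in Algorithm 1. Expel a worker permanently as soon as $h|r_m^t|>2\Delta$.

---

A majority vote never decreases the total credit. If the attackers raise $F$, the normal workers lose credit, so the attackers must gain it. The limit caps how much they can gain.

**Theorem 6.** *Suppose that $0\le f_m\le\Delta$ for all $m\le M$ and that $h\le\Delta$. Let $\mathcal E_T$ be as in (2) with $\nu=1$. Against any $B$ attackers, Algorithm 2 satisfies*
$$\mathbb E\max_{k\le t\le T}\big[F(w^t)-F(w^k)\big]\le\frac{6\Delta B}M+8\mathcal E_T, \tag{6}$$
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w^t)\|_1\le\frac\Delta{\eta T}+\frac{L\eta d}2+2bd\Big(\frac BM+\frac1{\sqrt M}+\frac{\mathcal E_T^2}{\Delta^2}\Big). \tag{7}$$

With the parameters of Corollary 1, the two bounds become $6\Delta B/M+O(M^{-1/4})$ and $2bdB/M+O(M^{-1/4})$. Algorithm 2 keeps the objective $F$ and the Byzantine term of the plain vote. It also protects past progress, without convexity, validation data or reported loss values.

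**Remark 6** (The plain vote has no such protection). Fix $\alpha=B/M>0$ and let $T=M\to\infty$, with $\eta$ as in Corollary 1. Give all normal workers one loss $f$ with $f(w^0)=0$, $\max f=\Delta$ and $\|\nabla f\|_\infty\le\alpha b/2$. By Hoeffding's inequality, the attackers decide every coordinate of every round with probability at least $1-2dTe^{-\alpha^2M/8}$. Since $\eta\to0$ and $\eta T\to\infty$, they can raise $F$ by $\Delta-o(1)$, however small $\alpha$ is.

**Remark 7** (The order $\Delta B/M$ is unavoidable). Let $B\le M$, and let $g$ be smooth with range $[0,\Delta]$ and $g(w^0)=\Delta/2$. Give the normal workers the loss $\frac B{2M}g$, and let the attackers follow the protocol with the loss $\Delta-g$. This is also an attack-free run with $M+B$ workers, whose average loss decreases as $g$ increases. Any method that achieves a constant fraction of the possible decrease in that run raises $F$ by $\Omega(\Delta B/M)$.

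## 7 Extending to Lagged Credits and SGD

One might try to restore the objective $F$ by removing a worker's influence on its own score. A simple way is to compare each vote with the previous outcome:
$$r_m^{t+1}=r_m^t+\langle q_m^t,s^{t-1}\rangle/d,\qquad s^{-1}=0. \tag{8}$$
This removes pivotality. The hidden objective remains, now without a restriction on the horizon.

**Theorem 7.** *With the update (8), Theorem 2 holds with $\mathcal E_T$ replaced by $2h(1+\sqrt{T/d})+L\eta^2dT/2$. In particular, $\eta=T^{-3/4}$ gives*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla W(w^t)\|_1=O\big(T^{-1/4}+M^{-1/2}\big)$$
*for all $T$ and $M$, with a constant depending only on $\Delta,L,b,d,\kappa,\bar\phi$.*

**Remark 8.** Suppose that the workers compress independent unbiased stochastic gradients with entries in $[-b,b]$. The votes keep their means and remain independent across workers. The proofs of Theorems 1, 2 and 6 use independence across coordinates only to obtain $\nu=1/d$, so these theorems hold with $\nu=1$.

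## 8 Conclusion

In a stochastic-sign vote, agreement with the outcome measures how much a worker has benefited and how often it has been decisive. Using it as a weight replaces the average loss by the objective (4) and lets two attackers take control. Using it as a two-sided limit preserves the objective and bounds the damage that attackers can do.

Some questions remain open. We do not describe the attack-free weights in general once $hT\gg\Delta\sqrt M$, and Theorem 6 is informative only before that time. We also do not know how many attackers a takeover requires when they cannot see the current votes.

---

# Supplementary Material

## Proofs

We write $\mathbb E_t$ for $\mathbb E[\,\cdot\mid\mathcal F_t]$. Unless stated otherwise, sums over $m$ run over the normal workers.

### Proof of Theorem 1

Since $bu_m^t=\nabla f_m(w^t)$,
$$h(r_m^{t+1}-r_m^t)=\eta\langle\nabla f_m(w^t),s^t\rangle+hA_m^t,\qquad A_m^t=\frac1d\sum_i(q_{m,i}^t-u_{m,i}^t)s_i^t .$$
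By smoothness, the first term differs from $f_m(w^t)-f_m(w^{t+1})$ by at most $L\eta^2d/2$. Also $\mathbb E_tA_m^t=\pi_m^t$. Summing over rounds gives (1) with $\xi_m^t=\sum_{k<t}(A_m^k-\pi_m^k)$.

Each summand of $A_m^t$ has conditional second moment at most $1$, so $A_m^t$ has conditional variance at most $1$. For coordinate-wise outcomes the summands are conditionally independent, and the variance is at most $1/d$.

For a unit vector $a\in\mathbb R^M$, let $X_i(a)=\sum_ma_m(q_{m,i}^t-u_{m,i}^t)$. Then
$$\langle a,\pi^t\rangle=\frac1d\sum_i\mathbb E_t[X_i(a)s_i^t]. \tag{9}$$
Independence across workers gives $\mathbb E_tX_i(a)^2\le1$. By Cauchy–Schwarz, $\|\pi^t\|_2\le1$.

Finally,
$$Z_m\le h+h\sum_{k<T}|\pi_m^k|+h\max_{t\le T}|\xi_m^t|+\frac{L\eta^2dT}2 .$$
The vector with entries $\sum_{k<T}|\pi_m^k|$ has Euclidean norm at most $T$. Doob's inequality gives $\mathbb E\max_{t\le T}|\xi_m^t|^2\le4\nu T$. Minkowski's inequality now yields (2). ∎

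### Proof of Theorem 2

Fix $t$, and write $\delta_m=\delta_m(w^t)$ and $x_m=\delta_m(w^{t+1})-\delta_m$. Assumptions 2 and 3 give
$$|x_m|\le h,\qquad x_m\ge\eta\langle\nabla f_m(w^t),s^t\rangle-L\eta^2d/2 .$$
Since $\phi$ is $\kappa$-Lipschitz, $\Phi(\delta_m+x_m)\ge\Phi(\delta_m)+\phi(\delta_m)x_m-\kappa h^2/2$. Put
$$g=-\nabla W(w^t)=\frac bM\sum_m\phi(\delta_m)u_m^t .$$
Averaging over $m$ and using $0\le\phi(\delta_m)\le\bar\phi$, we get
$$W(w^{t+1})-W(w^t)\ge\eta\langle g,s^t\rangle-\frac{\bar\phi L\eta^2d}2-\frac{\kappa h^2}2 . \tag{10}$$

We have $s^t=\operatorname{sign}(V)$ with $V=\frac bM\sum_m\phi(hr_m^t)q_m^t$. For any vectors $g$ and $V$,
$$\langle g,\operatorname{sign}V\rangle\ge\|g\|_1-2\|V-g\|_1 . \tag{11}$$
Decompose
$$V-g=\frac bM\sum_m\big[\phi(hr_m^t)-\phi(\delta_m)\big]q_m^t+\frac bM\sum_m\phi(\delta_m)(q_m^t-u_m^t).$$
The first term has $\ell_1$ norm at most $\kappa bd\|Z\|_{\rm rms}$. Each coordinate of the second is conditionally centered, with variance at most $b^2\bar\phi^2/M$. Hence
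$$\mathbb E\|V-g\|_1\le\kappa bd\,\mathcal E_T+\frac{\bar\phi\,bd}{\sqrt M}.$$
Sum (10) over $t<T$, take expectations and divide by $\eta T$. Since $W(w^T)-W(w^0)\le\bar\phi\Delta$ and $h^2/\eta=bdh\le bd\,\mathcal E_T$, we obtain (3). ∎

When $\phi\equiv1$, adding $B$ attackers changes $V$ by at most $bdB/M$ in $\ell_1$ norm. This proves the claim at the start of Section 5.

### Proof of Theorem 3

**Lemma 1.** *Under the reputation vote with $B=0$,*
$$\|r_+^{t+1}\|_{\rm rms}\ge\|r_+^t\|_{\rm rms}+\frac1d\Big\|\frac1M\sum_m\lambda_m^tq_m^t\Big\|_1 .$$
*In particular, $\|r_+^t\|_{\rm rms}\ge1$ for all $t$.*

*Proof.* By induction, $\lambda^t$ is well defined. It is nonnegative and has rms norm $1$, so
$$\|r_+^{t+1}\|_{\rm rms}\ge\frac1M\langle\lambda^t,r^{t+1}\rangle=\|r_+^t\|_{\rm rms}+\frac1d\Big\langle\frac1M\sum_m\lambda_m^tq_m^t,\;s^t\Big\rangle .$$
The claim follows because $s^t=\operatorname{sign}\big(\sum_m\lambda_m^tq_m^t\big)$. ∎

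Let $y_t=h\,\mathbb E\|r_+^t\|_{\rm rms}-h$, so that $y_0=0$. Lemma 1 and Jensen's inequality give
$$y_{t+1}\ge y_t+\eta\,\mathbb E\|G^t\|_1 . \tag{12}$$
Next, multiply (1) by $\lambda_m^t/M$ and sum over $m$. By Cauchy–Schwarz and $\frac1M\sum_m\lambda_m^t\le1$,
$$y_t\le\mathbb E\Big[\frac1M\sum_m\lambda_m^t\delta_m(w^t)\Big]+\frac{ht}{\sqrt M}+h\sqrt{\frac td}+\frac{L\eta^2dt}2 . \tag{13}$$

**(a)** The expectation in (13) is at most $\Delta$. Sum (12) over $t<T$, apply (13) at $t=T$, and divide by $\eta T$.

**(b)** For $t\le T$,
$$\big|N(w^t)-h\|r_+^t\|_{\rm rms}\big|\le\|Z\|_{\rm rms}. \tag{14}$$
The claim follows from Lemma 1 and (2).

**(c)** Smoothness and $\|w^t-w^0\|_\infty\le\eta t$ give
$$\delta_m(w^t)\le\langle\nabla f_m(w^t),w^0-w^t\rangle+\frac{L\eta^2dt^2}2 .$$
So the expectation in (13) is at most $\eta t\,\mathbb E\|G^t\|_1+L\eta^2dt^2/2$. Combining this with (12), for $t\ge1$,
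$$\frac{y_{t+1}}{t+1}\ge\frac{y_t}t-\frac h{\sqrt M\,(t+1)}-\frac h{\sqrt{dt}\,(t+1)}-\frac{L\eta^2d}2 .$$
Since $G^0=\nabla F(w^0)$, we have $y_1\ge\eta\gamma$. Sum over $1\le t<n$, using
$$\sum_{t=1}^{n-1}\frac1{t+1}\le\ln n,\qquad\frac1{\sqrt t\,(t+1)}\le\frac2{\sqrt t}-\frac2{\sqrt{t+1}} .$$
This gives
$$y_n\ge\eta n\Big(\gamma-\frac{bd\ln n}{\sqrt M}-2b\sqrt d-\frac{L\eta dn}2\Big).$$
For $n\le t\le T$, (12) and (14) imply $\mathbb EN(w^t)\ge y_n-\mathcal E_T$.

**(d)** Condition on $\mathcal F_t$. Let $S=\sum_m\lambda_m^tq_{m,i}^t$, let $S'$ be an independent copy, and put $D=S-S'$. Since $|u^t_{m,i}|\le1/2$, the difference between a vote and its copy has second moment in $[3/2,2]$ and fourth moment at most $8$. Hence $\mathbb E_tD^2\ge3M/2$ and $\mathbb E_tD^4\le12M^2$. By Hölder's inequality,
$$2\,\mathbb E_t|S|\ge\mathbb E_t|D|\ge\frac{(\mathbb E_tD^2)^{3/2}}{(\mathbb E_tD^4)^{1/2}}\ge\frac{\sqrt M}2 .$$
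Lemma 1 then gives $\mathbb E\|r_+^T\|_{\rm rms}\ge T/(4\sqrt M)$. The claim follows from (14) and $N\le\Delta$. ∎

### Proof of Theorem 4

Call the workers $m\le n$ the minority and the others the majority. All coordinates of all iterates lie in $\eta\mathbb Z$.

Under the plain vote, the majority unanimously votes $+1$ when $w_i=1$ and $-1$ when $w_i=-1$. The box $[-1,1]^d$ is therefore invariant. We now treat the reputation vote.

**Step 1: rounds $t\le t_1:=1/\eta$.** For $m>n$ and $t\le t_1$, draw independent signs $\tilde q_{m,i}^t$ with mean $\eta t$. Set
$$\tilde r_m^t=1-\frac1d\sum_{k<t}\sum_i\tilde q_{m,i}^k .$$
As long as all earlier outcomes equal $-\mathbf 1$, we have $w^t=\eta t\mathbf 1$. We couple the run so that the majority's votes and credits are then $\tilde q$ and $\tilde r$. During this time each minority worker votes $-\mathbf 1$ and has credit $1+t$.

The variable $\tilde r_m^t$ has mean at most $1$ and variance at most $t$, so $\mathbb E(\tilde r_m^t)_+\le1+\sqrt t/2$. For fixed $t$ and $i$, the variables
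$$Y_m=\frac{(\tilde r_m^t)_+\,\tilde q_{m,i}^t}{1+t}\in[-1,1],\qquad m>n,$$
are independent. Each has mean at most $\eta(1+\sqrt t/2)\le\frac32\sqrt\eta$, so the means sum to at most $n/2$. Hoeffding's inequality gives
$$\Pr\Big(\sum_{m>n}Y_m\ge n\Big)\le e^{-n^2/(8M)}.$$
Take a union bound over at most $2d/\eta$ pairs $(t,i)$. With the stated probability, $s^t=-\mathbf 1$ for all $t\le t_1$. The remaining steps hold surely on this event.

**Step 2: reaching $(K-1)\mathbf 1$.** At time $t_1$ the majority votes $+\mathbf 1$ and loses. Its total weight is therefore less than the minority's. While the coordinates lie in $[1,K-1]$, the two groups keep voting $+\mathbf 1$ and $-\mathbf 1$, and the gap between their weights grows. So $w^t=(K-1)\mathbf 1$ at $t=(K-1)/\eta$.

**Step 3: staying in $Q=[K-1,K+1]^d$.** As long as all coordinates have remained at least $1$ since time $t_1$, each majority worker satisfies
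$$r_m^t=r_m^{t_1}-\frac1{\eta d}\sum_i(w_i^t-1).$$
For $w^t\in Q$, this is at most $1+1/\eta-(K-2)/\eta\le0$. The majority thus has no weight, and by Lemma 1 some minority worker has positive weight. The minority unanimously votes $-1$ when $w_i=K-1$ and $+1$ when $w_i=K+1$. Hence the iterates never leave $Q$.

On $Q$ we have $F\ge\frac d2(K-\frac32)$, while $F(w^0)=\frac{nd}M(K-\frac12)$. For $K\ge4$, the ratio is at least $5M/(14n)\ge M/(3n)$. ∎

### Proof of Theorem 5

The outcomes are coordinate-wise in every round, so Theorem 1 applies with $\nu=1/d$. Let $R_t=\|r_+^t\|_2$ and $\theta_t=\max(1,t/T_0)$. Note that $T_0\le20\sqrt M\rho$.

**Step 1: the terms other than pivotality.** We use the Hájek–Rényi–Chow inequality [20]. It states that if $U_t$ is a nonnegative submartingale with $U_0=0$ and $c_t>0$ is nonincreasing, then
$$\Pr\Big(\sup_tc_tU_t\ge1\Big)\le\sum_{t\ge1}c_t\,\mathbb E(U_t-U_{t-1}).$$
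Apply it to $U_t=\|\xi^t\|_2^2$ and $c_t=16/(\rho\theta_t)^2$. Since $\sum_{t\ge1}\theta_t^{-2}\le2T_0$,
$$\Pr\big(\exists t:\|\xi^t\|_2\ge\rho\theta_t/4\big)\le\frac{32MT_0}{d\rho^2}\le\frac{640M^{3/2}}{d\rho}\le\frac{320M\eta b}\Delta .$$
Let $\mathcal A$ be the complementary event. The condition on $\eta$ gives
$$\frac{\|e^t\|_2}h\le\frac{\sqrt ML\eta t}{2b}\le\frac{\rho\theta_t}4 .$$
Also $\sqrt M(1+\Delta/h)\le\rho/2$. By (1) and Assumption 1, on $\mathcal A$ we have
$$R_t\le\rho\theta_t+\sum_{k<t}\|\pi^k\|_2\qquad\text{for all }t. \tag{15}$$

**Step 2: pivotality during the initial phase.** Let $t<T_0$, and suppose that each attacker has credit $t+1$. In both cases of (5), the outcome equals the attackers' vote. Each attacker therefore has credit $t+2$ in the next round. By induction, throughout this phase,
$$s_i^t=v_i^t(1-2\cdot\mathbf 1_{E_i}),\qquad E_i=\{v_i^tS_i^t\le-2(t+1)\}.$$

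A sign with mean $u$ has fourth central moment $(1-u^2)(1+3u^2)\le4/3$. Expanding the fourth power gives $\mathbb E_tX_i(a)^4\le3$ for every unit vector $a$. Since $v_i^t\,\mathbb E_tS_i^t\ge0$, the event $E_i$ implies $|S_i^t-\mathbb E_tS_i^t|\ge2(t+1)$. By Markov's inequality,
$$\Pr(E_i\mid\mathcal F_t)\le\frac{3R_t^4}{16(t+1)^4}.$$
Since $X_i(a)$ is conditionally centered, Hölder's inequality gives
$$\big|\mathbb E_t[X_i(a)s_i^t]\big|=2\big|\mathbb E_t[X_i(a)\mathbf 1_{E_i}]\big|\le2\cdot3^{1/4}\Pr(E_i\mid\mathcal F_t)^{3/4}.$$
Together with (9), this shows that, almost surely,
$$\|\pi^t\|_2\le\frac34\Big(\frac{R_t}{t+1}\Big)^3 . \tag{16}$$

**Step 3: the total pivotality is bounded.** From now on we work on $\mathcal A$. Let $P_t=\rho+\sum_{k<t}\|\pi^k\|_2$. By (15), $R_t\le P_t$ for $t\le T_0$. Since $\|\pi^k\|_2\le1$, we have $P_{10\rho}\le11\rho$.

For $10\rho\le t<T_0$, convexity of $x\mapsto x^{-2}$ and (16) give
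$$P_{t+1}^{-2}\ge P_t^{-2}-2P_t^{-3}\|\pi^t\|_2\ge P_t^{-2}-\frac3{2(t+1)^3}.$$
Summing, and using $\sum_{j>J}j^{-3}\le1/(2J^2)$,
$$P_{T_0}^{-2}\ge\frac1{\rho^2}\Big(\frac1{121}-\frac3{400}\Big)>\frac1{(37\rho)^2}.$$
Hence $\sum_{k<T_0}\|\pi^k\|_2\le36\rho$.

**Step 4: permanent control.** Let $t\ge T_0$, and suppose that the attackers outweighed the normal workers in every round $k$ with $T_0\le k<t$. In each such round the outcome was determined by $\mathcal F_k$, so $\pi^k=0$. The attackers have also agreed with every outcome so far, so their total weight is $2(t+1)$. By (15),
$$\sum_m(r_m^t)_+\le\sqrt MR_t\le\sqrt M\rho\Big(\frac t{T_0}+36\Big)\le\frac{37t}{19}<2(t+1).$$
They therefore outweigh the normal workers in round $t$ as well. Induction completes the proof. ∎

### Proof of Theorem 6

For the analysis, let expelled normal workers continue to draw votes and update $r_m^t$, with these votes ignored. Theorem 1 applies to these credits with $\nu=1$.

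For every worker, normal or Byzantine, let $\hat r_m^t$ be its credit frozen at the time of expulsion. Then $h|\hat r_m^t|\le2\Delta+h\le3\Delta$. If $\mathcal I_t$ is the set of workers not expelled before round $t$, then
$$\sum_{m=1}^{M+B}(\hat r_m^{t+1}-\hat r_m^t)=\frac1d\Big\|\sum_{m\in\mathcal I_t}q_m^t\Big\|_1\ge0 .$$
Each attacker's scaled frozen credit changes by at most $6\Delta$ between any two rounds. So for $k\le t$,
$$\sum_{m\le M}h(\hat r_m^k-\hat r_m^t)\le6\Delta B . \tag{17}$$

We claim that $|h\hat r_m^t-\delta_m(w^t)|\le4Z_m$ for every normal worker and every $t\le T$. This is immediate if the worker has not been expelled by time $T$. Otherwise, $|\delta_m|\le\Delta$ forces $Z_m>\Delta$, while the left side is at most $4\Delta$. Combining the claim with (17), for all $k\le t\le T$,
$$F(w^t)-F(w^k)=\frac1M\sum_m\big[\delta_m(w^k)-\delta_m(w^t)\big]\le\frac{6\Delta B}M+8\|Z\|_{\rm rms}.$$
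This proves (6).

The number of normal workers expelled by time $T$ is at most $\sum_mZ_m^2/\Delta^2$, whose mean is at most $M\mathcal E_T^2/\Delta^2$. The outcome is $s^t=\operatorname{sign}(V)$ with $V=\frac bM\sum_{m\in\mathcal I_t}q_m^t$. Comparing $V$ with $\frac bM\sum_{m\le M}q_m^t$ gives
$$\mathbb E\|V-\nabla F(w^t)\|_1\le bd\Big(\frac BM+\frac{\mathcal E_T^2}{\Delta^2}+\frac1{\sqrt M}\Big).$$
By smoothness and (11),
$$F(w^{t+1})\le F(w^t)-\eta\|\nabla F(w^t)\|_1+2\eta\|V-\nabla F(w^t)\|_1+\frac{L\eta^2d}2 .$$
Taking expectations and summing over $t<T$ proves (7). ∎

### Proof of Theorem 7

For $t\ge1$,
$$h(r_m^{t+1}-r_m^t)=\eta\langle\nabla f_m(w^t),s^{t-1}\rangle+\frac hd\langle q_m^t-u_m^t,s^{t-1}\rangle .$$
Since $w^{t-1}=w^t+\eta s^{t-1}$, the first term differs from $f_m(w^{t-1})-f_m(w^t)$ by at most $L\eta^2d/2$. Since $s^{t-1}$ is $\mathcal F_t$-measurable, the second term is a martingale increment with conditional variance at most $h^2/d$.

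Thus (1) holds for $t\ge1$ without the pivotality term and with $\delta_m(w^{t-1})$ in place of $\delta_m(w^t)$. These two gains differ by at most $h$. The inequalities of Doob and Minkowski give
$$\big(\mathbb E\|Z\|_{\rm rms}^2\big)^{1/2}\le2h+2h\sqrt{T/d}+\frac{L\eta^2dT}2 .$$
The proof of Theorem 2 uses only this bound and the fact that it is at least $h$. ∎
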